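\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand\Var{\mathrm{Var}}
\newcommand\Bias{\mathrm{Bias}}
\newcommand\MSE{\mathrm{MSE}}
\newcommand\IMSE{\mathrm{IMSE}}
\newcommand\TV{\mathrm{TV}}
\newcommand\gt{\hat g_n^{trap}}
\title{A short proof of the mean squared error expansion for the trapezoidal estimator in models with correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:} A regression function is to be estimated from independent curves, each observed with correlated errors on the same fixed design. Benelmadani, Benhenni and Louhichi expanded the mean squared error of the trapezoidal kernel estimator in this model. We derive their expansion from a single one-dimensional quadrature formula, which gives both the bias and the variance. The argument dispenses with three of their Lipschitz assumptions and is uniform in the estimation point, up to one bandwidth from the endpoints. We also show that the integrated version of their formula omits a boundary term. We supply this term, which is negligible for weights vanishing near the endpoints, and for all continuous weights after a boundary correction.

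\medskip
\noindent\textbf{Key words:} Kernel regression, repeated measurements, regular designs, Euler--Maclaurin formula.

\section{Introduction}
Kernel smoothing is a standard way of recovering a function $g$ from noisy values on a fixed design. For independent errors it goes back to Priestley and Chao \cite{PC} and Gasser and M\"uller \cite{GM}. Independence is lost when one subject is followed over time, as with growth curves or drug concentrations. The natural model is then
\begin{equation}\label{model}
Y_j(t_i)=g(t_i)+\varepsilon_j(t_i),\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
with one error process $\varepsilon_j$ for each of $m$ independent subjects.

Hart and Wehrly \cite{HW} analysed the Gasser--M\"uller estimator in Model \eqref{model} for stationary errors. Benhenni and Rachdi \cite{BR} allowed a general autocovariance $R$, and Benhenni and Degras \cite{BD} treated local polynomials. Benelmadani, Benhenni and Louhichi \cite{BBL} introduced an estimator built on the trapezoidal rule. Their main result, Theorem 1 of \cite{BBL}, expands its mean squared error (MSE) and its integrated mean squared error (IMSE). For a bandwidth $h$, the expansion contains a term of order $1/(mn^2h)$ through which the design enters.

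The proof in \cite{BBL}, the only one known to us, follows Belouni and Benhenni \cite{BB}. It makes a bivariate Taylor expansion on every product of two design cells. Diagonal and off-diagonal cells are handled separately, the latter through five double sums. The bias requires a further computation, and the variance of the continuous estimator is taken from \cite{BR}.

Our proof has no sums over pairs of cells. Let $\mu_n$ and $\mu$ be the measures defining the discrete and the continuous estimators. The symmetry of $R$ gives
\begin{equation}\label{squares}
\iint R\,d\mu_n\,d\mu_n-\iint R\,d\mu\,d\mu
=\int\Big[\int R(t,s)\,d(\mu_n-\mu)(s)\Big]\,d(\mu_n+\mu)(t).
\end{equation}
The bracket is the quadrature error for a function of one variable with one corner. Its main part is proportional to a periodic Bernoulli function, which equals $1/12$ at the design points and has mean zero. Thus $\mu_n$ produces the design term, while the contribution of $\mu$ is negligible. The bias is the case with no corner.

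The tools are classical. The Euler--Maclaurin formula was applied to regular designs by Benhenni and Cambanis \cite{BC}, for the integral of a process against a fixed weight. For its version with jumps, see Ki\^eu, Souchet and Istas \cite{KSI} and Berrut \cite{Berrut}. Our contribution is to combine that version with \eqref{squares}. All the estimates we need are proved below.

Two points in the statement of \cite{BBL} call for care. First, the kernel and its derivative must vanish at $\pm1$. The proof in \cite{BBL} uses this as part of its kernel assumption, and we make it explicit. Second, the IMSE formula printed there is false for some weights, because of the bias near $0$ and $1$. We therefore prove the MSE formula as stated, and the IMSE formula with its boundary term restored. The printed IMSE formula follows for every continuous weight once the estimator is corrected at the edges.

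Section 2 sets out the estimator, the assumptions and the quadrature formula. The expansions are stated in Section 3. Section 4 justifies the two points above by counterexamples. Section 5 contains the proofs, and the Appendix an elementary bound on Riemann sums.

\section{Model and estimator}
In Model \eqref{model}, $g$ belongs to $C^2([0,1])$ and the $\varepsilon_j$ are i.i.d.\ centered processes with autocovariance $R$. We write $\overline Y=\frac1m\sum_{j}Y_j$.

\subsection{Estimator and sampling design}
Let $f\in C^2([0,1])$ be a strictly positive density, with distribution function $F$. The design is the regular one of Sacks and Ylvisaker \cite{SY},
\[
T_n=\{t_i=F^{-1}(i/n),\ i=1,\dots,n\}.
\]
Given a kernel $K$ supported by $[-1,1]$ and a point $x\in[0,1]$, put $\varphi(t)=\frac1hK\big(\frac{x-t}h\big)$.

\begin{definition}[\cite{BBL}]
Let $t_{x,1}<\dots<t_{x,N}$ be the design points in $[x-h,x+h]$. The trapezoidal estimator is $\gt(x)=\mu_n(\overline Y)$, where
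\[
\mu_n(q)=\frac1{2n}\sum_{k=1}^{N-1}\Big\{\Big(\frac{\varphi q}{f}\Big)(t_{x,k})+\Big(\frac{\varphi q}{f}\Big)(t_{x,k+1})\Big\}.
\]
\end{definition}
The continuous counterpart of $\mu_n$ is $\mu(q)=\int_0^1\varphi(t)q(t)\,dt$. We regard $\mu_n$ and $\mu$ as signed measures.

\subsection{Assumptions}
\begin{itemize}
\item[(A)] $R$ is continuous on $[0,1]^2$.
\item[(B)] The one-sided limits $R^{(0,1)}(t,t^\pm)$ of $\partial R(t,s)/\partial s$ at $s=t$ exist. We set $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$.
\item[(C)] On $\{s\ne t\}$, the partial derivatives of $R$ of order at most two exist and are continuous and bounded.
\item[(D)] $K$ is even and has integral $1$. On $[-1,1]$ it is $C^2$, with $K''$ Lipschitz and $K(\pm1)=K'(\pm1)=0$.
\end{itemize}
In \cite{BBL} the functions $f''$, $g''$ and $R^{(0,2)}(t,\cdot)$ are also required to be Lipschitz. We do not need this.

Throughout, $h\to0$ and $nh\to\infty$. All $O$ and $o$ terms are uniform in $m\ge1$ and in the points $x,s,t$ under consideration. At most $2nh\sup f+1$ design points lie in $[x-h,x+h]$, and each has weight $O(1/(nh))$. Hence
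\begin{equation}\label{mass}
|\mu_n|([0,1])+|\mu|([0,1])=O(1)\qquad\text{for }x\in[0,1].
\end{equation}

\subsection{Quadrature formula}
With $\{u\}$ denoting the fractional part of $u$, let
\[
P(u)=\frac12\Big(\{u\}^2-\{u\}+\frac16\Big),\qquad \delta=\frac1{n^2}+\frac1{n^3h^3}.
\]
The function $P$ is continuous and $1$-periodic, with $P(0)=\frac1{12}$ and $\int_0^1P=0$.

\begin{lemma}\label{quad}
Assume $(D)$, and let $x\in[h,1-h]$ and $|t-x|<h$. Let $q$ be continuous on $[0,1]$ and $C^2$ away from $t$, with $|q|,|q'|,|q''|\le M$. Then
\[
\mu_n(q)-\mu(q)=\frac{q'(t^-)-q'(t^+)}{n^2f^2(t)}\,\varphi(t)\,P(nF(t))+O(M\delta).
\]
\end{lemma}

\section{Asymptotic results}
We use the constants
\[
B=\int u^2K(u)\,du,\qquad V=\int K^2(u)\,du,\qquad C_K=\iint|u-v|K(u)K(v)\,du\,dv.
\]
We begin with the bias and the variance.

\begin{proposition}\label{bias}
Under $(D)$, uniformly in $x\in[h,1-h]$,
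\[
\Bias(\gt(x))=\frac12h^2g''(x)B+o(h^2)+O\Big(\frac1{n^3h^3}\Big).
\]
\end{proposition}

\begin{proposition}\label{variance}
Let $\sigma^2_{x,h}=\iint R\,d\mu\,d\mu$. Under $(A)$--$(D)$, uniformly in $x\in[h,1-h]$,
\begin{align}
\Var(\gt(x))&=\frac{\sigma_{x,h}^2}m+\frac{V}{12mn^2h}\frac{\alpha(x)}{f^2(x)}+O\Big(\frac1{mn^2}+\frac1{mn^3h^3}\Big),\label{var}\\
\sigma^2_{x,h}&=R(x,x)-\frac h2C_K\alpha(x)+O(h^2).\label{sigma}
\end{align}
\end{proposition}

To state the main theorem, put
\[
\mathcal A(x)=\frac1m\Big(R(x,x)-\frac h2C_K\alpha(x)\Big)+\frac{V}{12mn^2h}\frac{\alpha(x)}{f^2(x)}+\frac14h^4[g''(x)]^2B^2,
\]
and let $r$ stand for any quantity of the form
\[
o\Big(h^4+\frac hm\Big)+O\Big(\frac1{n^3h}+\frac1{mn^3h^3}+\frac1{mn^2}+\frac1{n^6h^6}\Big).
\]
These are the main term and the remainder in Theorem 1 of \cite{BBL}. The IMSE is the integral of the MSE against a continuous density $w$ on $[0,1]$. The boundary zone is $S_h=[0,1]\setminus[h,1-h]$.

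\begin{theorem}\label{main}
Assume $(A)$--$(D)$. Uniformly in $x\in[h,1-h]$, and in particular at each fixed $x\in\,]0,1[$,
\begin{equation}\label{mse}
\MSE(\gt(x))=\mathcal A(x)+r.
\end{equation}
For every continuous density $w$,
\begin{equation}\label{imse}
\IMSE(\gt)=\int_0^1\mathcal A(x)w(x)\,dx+r+E,
\end{equation}
where
\[
E=\int_{S_h}\Big(\MSE(\gt(x))-\frac{R(x,x)}m\Big)w(x)\,dx=O\Big(\int_{S_h}w\Big).
\]
Thus $E$ may be deleted if $\int_{S_h}w=o(h^4)$, for instance if $w$ vanishes near $0$ and $1$.
\end{theorem}

The IMSE formula of \cite{BBL} is \eqref{imse} without $E$. It is therefore valid exactly when $E$ is itself of the form $r$.

\begin{remark}
The design term in $\mathcal A(x)$ is $o(h/m)$, so \eqref{mse} alone does not determine its constant. A comparison of designs rests on the sharper formula \eqref{var}. There $\sigma_{x,h}^2$ does not depend on $f$, and the remainder is $o(1/(mn^2h))$ as soon as $nh^2\to\infty$.
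\end{remark}

Kernel estimators are usually modified near the endpoints \cite{GM,HW}, and this is also done in the simulations of \cite{BBL}. Call $\tilde g_n$ a \emph{boundary correction} of $\gt$ if it equals $\gt$ on $[h,1-h]$, and $\tilde g_n(x)=\nu_x(\overline Y)$ for $x\in S_h$. Here $\nu_x$ is a signed measure carried by design points within $O(h)$ of $x$, with
\begin{equation}\label{nu}
|\nu_x|([0,1])=O(1),\qquad \nu_x(1)=1+O(\delta),\qquad \int(s-x)\,d\nu_x(s)=O(h^2+\delta).
\end{equation}
One example is linear extrapolation,
\[
\tilde g_n(x)=\Big(2-\frac xh\Big)\gt(h)+\Big(\frac xh-1\Big)\gt(2h)\qquad\text{for }0\le x<h,
\]
and symmetrically near $1$. It satisfies \eqref{nu} by Lemma \ref{quad} applied to affine functions.

\begin{corollary}[Arbitrary weight]\label{corrected}
Under $(A)$--$(D)$, for every boundary correction $\tilde g_n$ and every continuous density $w$,
\[
\IMSE(\tilde g_n)=\int_0^1\mathcal A(x)w(x)\,dx+r.
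\]
\end{corollary}

\section{Counterexamples}
In both examples $f\equiv g\equiv1$ and $R(s,t)=\min(s,t)$. They are not used in the proofs.

\begin{example}[The term $E$ is needed]
Take $w\equiv1$, $K(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, $m=n$ and $h=n^{-1/3}$. All the hypotheses of \cite{BBL} hold, and \eqref{imse} without $E$ would give $\IMSE=O(1/n)$. However, for $0\le x\le h/2$, Lemma \ref{riemann} in the Appendix gives
\[
\mathbb E\,\gt(x)\le\frac1n\sum_{i\ge1}\varphi\Big(\frac in\Big)\le\int_{-1}^{1/2}K(u)\,du+O\Big(\frac1{nh}\Big).
\]
The last integral is less than $1$. So the bias stays away from zero on $[0,h/2]$, and $\IMSE\ge cn^{-1/3}$ for some $c>0$ and all large $n$.
\end{example}

\begin{example}[The condition at $\pm1$ is needed]
The kernel $K(u)=\frac34(1-u^2)$ on $[-1,1]$ satisfies $(D)$ except that $K'(\pm1)\ne0$. For even $L\to\infty$, take $x=\frac12$, $n=L^4$, $h=L^{-3}$ and $m=n^2$. Then
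\[
\mathbb E\,\gt(x)=\frac1L\sum_{|k|\le L}K\Big(\frac kL\Big)=1-\frac1{4L^2}.
\]
Hence $\MSE\ge1/(16L^4)$, whereas \eqref{mse} would give $\MSE=O(L^{-6})$.
\end{example}

\section{Proofs}
We write $\TV(\chi)$ for the total variation of a function $\chi$ on $\mathbb R$.

\subsection{Proof of Lemma \ref{quad}.}
The substitution $u=F(s)$ makes the design uniform. On the interval $I=[F(x-h),F(x+h)]$, of length $O(h)$, define
\[
\kappa=\varphi\circ F^{-1},\qquad p=(q/f)\circ F^{-1},\qquad \psi=\kappa p,
\]
and extend these functions by zero. Since $F^{-1}$ is $C^3$, Assumption $(D)$ shows that on $I$ we have $\kappa^{(j)}=O(h^{-j-1})$ for $j\le2$, and that $\kappa''$ has Lipschitz constant $O(h^{-4})$ there. Moreover $\kappa$ and $\kappa'$ vanish at both ends of $I$.

The two extreme nodes, to which $\mu_n$ gives half weight, are within $1/n$ of the ends of $I$. So $\kappa=O(n^{-2}h^{-3})$ at these nodes. Therefore, for any continuous $q$,
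\begin{equation}\label{uniform}
\mu(q)=\int\psi,\qquad \mu_n(q)=\frac1n\sum_{i\in\mathbb Z}\psi\Big(\frac in\Big)+O\Big(\frac{\sup|q|}{n^3h^3}\Big).
\end{equation}

Now let $q$ be as in the lemma, with $M=1$ by homogeneity, and put $v=F(t)$. Note that $P'(u)=\{u\}-\frac12$ off the integers. Integrate by parts on each cell $[\frac in,\frac{i+1}n]$, and then on each side of $v$. This gives the Euler--Maclaurin identity
\begin{align}
\frac1n\sum_{i}\psi\Big(\frac in\Big)-\int\psi&=\frac1n\int P'(nu)\psi'(u)\,du\nonumber\\
&=\frac{\psi'(v^-)-\psi'(v^+)}{n^2}\,P(nv)-\frac1{n^2}\int P(nu)\psi''(u)\,du.\label{EM}
\end{align}
The ends of $I$ contribute nothing, since $\psi$ and $\psi'$ vanish there. By the chain rule,
\[
\psi'(v^-)-\psi'(v^+)=\varphi(t)\,\frac{q'(t^-)-q'(t^+)}{f^2(t)},
\]
which yields the main term of the lemma.

To bound the last integral in \eqref{EM}, write $\psi''=\kappa p''+\chi$ with $\chi=\kappa''p+2\kappa'p'$. The functions $p,p',p''$ are bounded on $I\setminus\{v\}$, so $\int|\kappa p''|=O(1)$. On each of the two pieces of $I\setminus\{v\}$, the function $\chi$ is $O(h^{-3})$ and has Lipschitz constant $O(h^{-4})$. Counting its three possible jumps, we get $\TV(\chi)=O(h^{-3})$. Lemma \ref{riemann} then gives
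\[
\frac1{n^2}\int P(nu)\psi''(u)\,du=\frac1{n^2}\,O\Big(1+\frac1{nh^3}\Big)=O(\delta).\qquad\Box
\]

\subsection{Proof of Proposition \ref{bias}.}
Since $g'$ has no jump, Lemma \ref{quad} gives $\mathbb E\,\gt(x)=\mu_n(g)=\mu(g)+O(\delta)$. As $K$ is even and $g''$ is uniformly continuous, Taylor's formula gives
\[
\mu(g)=\int K(u)g(x-hu)\,du=g(x)+\frac12h^2g''(x)B+o(h^2).
\]
Finally $n^{-2}=o(h^2)$. $\Box$

\subsection{Proof of Proposition \ref{variance}.}
By $(C)$, the gradient of $R$ is bounded and Lipschitz on each of the convex triangles $\{s<t\}$ and $\{s>t\}$. It therefore extends to a Lipschitz function on each closed triangle. In particular $\alpha$ is Lipschitz, and by $(A)$ so is $R$.

\medskip\noindent\textbf{Proof of \eqref{var}.}
The left side of \eqref{squares} is $m\Var(\gt(x))-\sigma^2_{x,h}$, and both measures are carried by $\{|t-x|<h\}$. Put $\rho(t)=\varphi(t)P(nF(t))$. By Lemma \ref{quad} with $q=R(t,\cdot)$, the bracket in \eqref{squares} equals
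\[
\frac{\alpha(t)}{n^2f^2(t)}\,\rho(t)+O(\delta)=\frac{\alpha(x)}{n^2f^2(x)}\,\rho(t)+O(\delta),
\]
because $\alpha/f^2$ is Lipschitz and $\rho=O(1/h)$. In view of \eqref{mass},
\begin{equation}\label{residual}
m\Var(\gt(x))-\sigma_{x,h}^2=\frac{\alpha(x)}{n^2f^2(x)}\big(\mu_n(\rho)+\mu(\rho)\big)+O(\delta).
\end{equation}
Take $q=\varphi$ in \eqref{uniform}. The corresponding function $\psi=(\varphi^2/f)\circ F^{-1}$ has $\int\psi=V/h$ and $\TV(\psi)=O(h^{-2})$. Since $P(nF(t_i))=P(i)=\frac1{12}$, Lemma \ref{riemann} yields
\[
\mu_n(\rho)=\frac{\mu_n(\varphi)}{12}=\frac V{12h}+O\Big(\frac1{nh^2}\Big),\qquad
\mu(\rho)=\int P(nu)\psi(u)\,du=O\Big(\frac1{nh^2}\Big).
\]
Substituting in \eqref{residual} proves \eqref{var}, as $n^{-3}h^{-2}\le\delta$.

\medskip\noindent\textbf{Proof of \eqref{sigma}.}
With remainder $o(h)$ this expansion is due to \cite{BR}. We include the short argument. Let $a_\pm=R^{(0,1)}(x,x^\pm)$. By the symmetry of $R$, the gradient of $(t,s)\mapsto R(t,s)$ at $(x,x)$, taken within $\{s\le t\}$, is $(a_+,a_-)$. For $s\le t$ in $[x-h,x+h]$, Taylor's formula thus reads
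\[
R(t,s)=R(x,x)+\frac{a_++a_-}2\,(t+s-2x)-\frac{\alpha(x)}2\,|t-s|+O(h^2).
\]
By symmetry this also holds for $s>t$. Integrate against $\varphi(t)\varphi(s)$. The linear term vanishes because $K$ is even, and $|t-s|$ integrates to $hC_K$. $\Box$

\subsection{Proof of Theorem \ref{main}.}
By Proposition \ref{bias}, the squared bias is
\[
\frac14h^4[g''(x)]^2B^2+o(h^4)+O\Big(\frac1{n^3h}+\frac1{n^6h^6}\Big).
\]
Adding the variance from Proposition \ref{variance} gives \eqref{mse}. By uniformity, \eqref{mse} can be integrated against $w$ over $[h,1-h]$. On $S_h$, which has length $2h$, we have $\mathcal A(x)-R(x,x)/m=O(h^4+h/m)$. Hence
\[
\int_{S_h}\MSE(\gt(x))\,w(x)\,dx=\int_{S_h}\mathcal A(x)w(x)\,dx+E+O\Big(h^5+\frac{h^2}m\Big),
\]
and \eqref{imse} follows. By \eqref{mass} the MSE is bounded on $[0,1]$, so $E=O(\int_{S_h}w)$. $\Box$

\subsection{Proof of Corollary \ref{corrected}.}
The derivation of \eqref{imse} applies unchanged to $\tilde g_n$, with $E$ defined from $\tilde g_n$. Let $x\in S_h$. Taylor's formula and \eqref{nu} give $\Bias(\tilde g_n(x))=O(h^2+\delta)$. Since $R$ is Lipschitz, \eqref{nu} also gives
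\[
m\Var(\tilde g_n(x))=\iint R\,d\nu_x\,d\nu_x=R(x,x)+O(h+\delta).
\]
Therefore $E=O\big(h\,[h^4+\delta^2+(h+\delta)/m]\big)$. This is of the form $r$, because $\delta^2=o(h^4)+O(n^{-6}h^{-6})$. $\Box$

\section*{Appendix}
\begin{lemma}[Functions of bounded variation]\label{riemann}
If $\chi:\mathbb R\to\mathbb R$ has compact support and bounded variation, then
\[
\Big|\frac1n\sum_{i\in\mathbb Z}\chi\Big(\frac in\Big)-\int\chi\Big|\le\frac{\TV(\chi)}n
\qquad\text{and}\qquad
\Big|\int P(nu)\chi(u)\,du\Big|\le\frac{\TV(\chi)}n.
\]
\end{lemma}
\textbf{Proof of Lemma \ref{riemann}.} Let $\chi_n(u)=\chi(\lfloor nu\rfloor/n)$. On each cell $[\frac in,\frac{i+1}n[$, the difference $|\chi-\chi_n|$ is at most the variation of $\chi$ on that cell. Hence $\int|\chi-\chi_n|\le\TV(\chi)/n$. Both bounds follow, since $\int\chi_n=\frac1n\sum_i\chi(i/n)$, $\int P(nu)\chi_n(u)\,du=0$ and $|P|\le1$. $\Box$

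\end{document}
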